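# Optimal Lotteries for a Unit-Demand Buyer with I.I.D. Exponential Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis, Deckelbaum and Tzamos found the optimal way to sell two exponentially distributed items to an additive buyer. We ask what happens when the buyer can use only one item, or only $r$ of them, and we find the optimal mechanism for any number $n$ of items with i.i.d. exponential values. The buyer ranks the items and chooses a cap $t$. She receives each item with probability $t$, in her order of preference, until her demand is exhausted. Her payment depends only on $t$ and is computed by a recursion. For a unit-demand buyer this is the only optimal mechanism, it is randomized for every $n\ge2$, and we give its menu explicitly for $n\le3$. Its revenue stays within a constant of the expected maximum value, whereas the best deterministic mechanism falls short by $\ln\ln\ln n+O(1)$.

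## 1 Introduction

*Unit-demand mechanism design* is the problem of selling $n$ items to a buyer who wants at most one of them. Even with independent values, lotteries can earn more than item prices [13, 16], though by at most a constant factor [4]. Optimal lotteries have been found for two items under particular distributions [13, 17]. For general $n$, Haghpanah and Hartline [11] give conditions under which a uniform price is optimal. We know of no earlier setting with independent, continuously distributed values in which lotteries are needed and the optimal unit-demand mechanism is known for every $n$.

More is known for an additive buyer. Daskalakis, Deckelbaum and Tzamos [6, 7] solved the case of two exponential items by optimal transport. Giannakopoulos [9] showed that grand bundling is optimal for any number of i.i.d. exponential items. Basford and Condorelli [1] recently proved the conjecture of [10] on any number of i.i.d. uniform items.

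Our question comes from an unused part of [6]. Revenue is the integral of the buyer's utility against a signed density, and for exponential values this density has an *absorption hyperplane*: it integrates to zero along every ray that leaves the hyperplane in a nonnegative direction [6, Claim 3]. An additive buyer's utility has bounded slope along the coordinate axes, so [6] needs only those rays. A buyer with limited demand has additional bounds along diagonals. Which mechanisms do the diagonal rays lead to?

We answer this for i.i.d. values, in the following steps.

1. We pass to the spacings between the buyer's sorted values (Section 3). These are again independent exponentials, and each diagonal constraint becomes a constraint along one axis.

2. We show that the resulting relaxed problem has a convex solution whose constraints become tight in a fixed order (Lemma 2). We then determine this solution through a family of critical prices (Section 4).

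3. We obtain an optimal mechanism for every $n$ (Theorem 1). It covers unit demand, $r$-demand, and every concave bound on the quantity received from each set of a given size.
   - For unit demand, the cap $t=1/k$ is an *opaque product* (see [8]): the buyer names $k$ items and receives one of them at random. Every other cap mixes two opaque products of consecutive sizes.
   - The cheapest option is a uniformly random item at price $1$. The buyers indifferent between it and nothing lie on the absorption hyperplane.

4. For unit demand, we give a condition under which the $n$ opaque products suffice, and verify it for $n\le3$ (Section 6). We do not know whether it holds for $n\geq4$, so we do not claim that the menu is always finite. We also do not treat unequal rates.

5. For unit demand, we compare optimal and deterministic mechanisms as $n$ grows (Section 7).

Reducing symmetric problems to sorted types is due to Bikhchandani and Mishra [2]. Chen [5] uses gaps between sorted values to prove optimality of quantity pricing for an additive buyer, under a support condition that i.i.d. exponentials violate. The idea of moving mass along coordinate lines while keeping a function convex, used in Lemma 2, comes from [1].

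## 2 The Revenue-Maximization Program

The values $z_1,\dots,z_n$ are independent and exponential with mean $1$. Another common mean only rescales prices. We write $|z|=\sum_i z_i$. The word *increasing*, for functions and sets, is meant weakly and with respect to the coordinatewise order.

Fix a concave nondecreasing function $\rho$ on $\{0,\dots,n\}$ with $\rho(0)=0<\rho(1)$. The feasible allocations are
$$Q=\Big\{a\in\mathbb R^n_{\ge0}:\ \sum_{i\in S}a_i\le\rho(|S|)\text{ for all }S\Big\}.$$
Unit demand is $\rho(j)=\min\{j,1\}$, $r$-demand is $\rho(j)=\min\{j,r\}$, and the additive case is $\rho(j)=j$. A buyer who receives $a$ and pays $p$ has utility $a\cdot z-p$.

Mechanisms are required to be incentive compatible and individually rational. The buyer's utility $U(z)$ is then convex and nonnegative. Almost everywhere, she receives $\nabla U\in Q$ and pays $z\cdot\nabla U-U$ [15]. Integrating by parts as in [6], the expected revenue is
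$$\mathbb E\big[U(z)\,(|z|-n-1)\big].\tag{1}$$

## 3 The Relaxed Problem

Let $\sigma_1\ge\dots\ge\sigma_d>0$. Let $P$ be the law of $d$ independent exponentials with mean $1$, and let $\mu_L(dx)=(|x|-L)\,P(dx)$.

**Definition 1.** A function $u\in L^2(P)$ on $\mathbb R^d_{\geq0}$ is *feasible* if $u\ge0$ and $\sigma\cdot x-u(x)$ is increasing. The *relaxed problem at level $L$* is to maximize $\int u\,d\mu_L$ over feasible $u$.

This is the relaxation of [6] with the lower bounds on the slopes also removed. Maxima, minima and convex combinations of feasible functions are feasible.

Let $z_{(1)}\ge\dots\ge z_{(n)}$ be the sorted values, put $z_{(n+1)}=0$, and define the *spacings*
$$x_j=j\,(z_{(j)}-z_{(j+1)}).$$
By Rényi's representation [14], $x$ has law $P$ and is independent of the ranking of the items. Also $|x|=|z|$.

**Lemma 1.** *No mechanism earns more than the value of the relaxed problem with $d=n$, $\sigma_j=\rho(j)/j$ and $L=n+1$.*

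*Proof.* The $\sigma_j$ are nonincreasing because $\rho$ is concave. For a ranking $\pi$, let $S_j$ be the set of its first $j$ items, and put
$$u_\pi(x)=U\Big(\sum_j \frac{x_j}{j}\,\mathbf 1_{S_j}\Big).$$
The slope of $U$ along $\mathbf 1_{S_j}$ is at most $\rho(j)$, so $u_\pi$ is feasible. By (1), the revenue is the average of $\int u_\pi\,d\mu_{n+1}$ over the $n!$ rankings. ∎

**Definition 2.** A feasible function is *nested* if it is convex and increasing, and every $y$ in the closure of its set of gradients satisfies
$$y_j=\sigma_j\ \Longrightarrow\ y_{j+1}=\sigma_{j+1}\qquad(j<d).$$

A nested function is Lipschitz, with gradients in $\prod_j[0,\sigma_j]$. The next lemma is proved in Appendix A.

**Lemma 2.** *For every compact interval $I\subset(d,\infty)$, there is a convex function $u(x,L)$ on $\mathbb R^d_{\ge0}\times\operatorname{int}I$ such that each $u(\cdot,L)$ is a nested optimal solution at level $L$.*

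## 4 Critical Prices

Write $H_b=\{x\ge0:\sigma\cdot x\ge b\}$. We will use Harris's inequality [12], which says that increasing functions of independent variables are nonnegatively correlated. For every increasing set $A$, it gives
$$\mu_L(A)\ge(d-L)\,P(A).\tag{2}$$

**Definition 3.** For $L>d$, the *critical price* is
$$B(L)=\sup\{b:\ \mu_L(A)<0\text{ for some increasing }A\subseteq H_b\}.$$
We write $B_k(L)$ for the critical price of the problem with coordinates $k,\dots,d$ only. It is defined for $L>d_k:=d-k+1$.

We have $0\le B(L)\le\sigma_1L$. Indeed, the whole orthant has negative mass, and $|x|\ge b/\sigma_1$ on $H_b$.

**Lemma 3.** *Let $L>d$.*

1. *$B$ is concave, and $B(L+\delta)\ge B(L)+\sigma_1\delta$ for $\delta\geq0$.*
2. *If $b>B(L)$, every increasing $A\subseteq H_b$ with $P(A)>0$ has $\mu_L(A)>0$.*
3. *Every continuous optimal solution $u$ satisfies $\sup_x(\sigma\cdot x-u(x))=B(L)$.*

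*Proof.* Let $u$ be a continuous optimal solution and let $\beta=\sup_x(\sigma\cdot x-u(x))$. We first show that
$$B(L)\le\beta\le B(L')\qquad\text{for all }L'>L.\tag{3}$$

If $\beta<B(L)$, choose $b>\beta$ and an increasing $A\subseteq H_b$ with $\mu_L(A)<0$. On $A$ we have $u\ge b-\beta$. Hence $u-(b-\beta)\mathbf 1_A$ is feasible and strictly better, a contradiction.

Suppose instead that $\beta>b>B(L')$. Every increasing $A\subseteq H_b$ has $\mu_{L'}(A)\ge0$, and so
$$\mu_L(A)\ge(L'-L)P(A).\tag{4}$$
The function $(\sigma\cdot x-b-u)^+$ is increasing, vanishes outside $H_b$, and is positive on a set of positive measure. Integrating (4) over its level sets shows that $\max\{u,\sigma\cdot x-b\}$ is strictly better than $u$. This proves (3).

Now take the solutions from Lemma 2. Their suprema $\beta(L)$ are finite by (3). They are concave in $L$, being partial maxima of a jointly concave function, and hence continuous. By (3), $\beta(L-\varepsilon)\le B(L)\le\beta(L)$ for small $\varepsilon>0$, so $B=\beta$. Thus $B$ is concave and continuous.

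Part 3 follows from (3) by continuity. Part 2 follows from (4), choosing $L'>L$ with $B(L')<b$. Finally, translating $A$ by $\delta e_1$ raises the conditional mean of $|x|$ by $\delta$ and raises $\sigma\cdot x$ by $\sigma_1\delta$. This gives the inequality in part 1. ∎

## 5 Complete Solution for I.I.D. Exponential Items

### 5.1 The Menu

For $2\le k\le d$ and $t\in[\sigma_k,\sigma_{k-1}]$, define
$$y^t=(\min\{t,\sigma_j\})_{j\le d}=(t,\dots,t,\sigma_k,\dots,\sigma_d),$$
$$q_k(t)=\sup_{0\le v<L-d_k}\big(B_k(L-v)+tv\big).$$
Each $q_k$ is finite and Lipschitz. Let
$$u^*(x)=\max\Big\{0,\ \ \sigma\cdot x-B_1(L),\ \ \max_{k,t}\big(y^t\cdot x-q_k(t)\big)\Big\}.\tag{5}$$
We call the affine functions in (5) *options*, and $\sigma\cdot x-B_1(L)$ the *top option*.

In one dimension, $B_d(L)=\sigma_d(L-1)$. So one of the options is always
$$\sigma_d\,(|x|-L+1).\tag{6}$$
For $d=n$ and $L=n+1$, it vanishes exactly on the absorption hyperplane $|z|=n$.

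**Definition 4.** In the *lottery with cap $t$*, the buyer submits a ranking. She receives the item in position $j$ with probability
$$a_j=\min\{jt,\rho(j)\}-\min\{(j-1)t,\rho(j-1)\}.$$

For unit demand this is $(t,\dots,t,\,1-\lfloor1/t\rfloor t,\,0,\dots,0)$.

**Theorem 1.** *Let the $n$ values be i.i.d. exponential with mean $1$, and let $\rho$ be as in Section 2. Put $d=n$, $\sigma_j=\rho(j)/j$ and $L=n+1$. The following menu is optimal among all mechanisms.*

1. *No item, at price $0$.*
2. *For $2\le k\le n$ and $t\in[\sigma_k,\sigma_{k-1}]$, the lottery with cap $t$, at price $q_k(t)$.*
3. *The lottery with cap $\sigma_1$, at price $B_1(n+1)$.*

*For unit demand, every optimal mechanism has the same utility function as this menu, and hence the same allocation and payment almost everywhere.*

We derive Theorem 1 from the following description of the relaxed problem. For $d=2$ it recovers the mechanism of [6, Theorem 5].

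**Theorem 2.** *For $L>d$, every nested optimal solution of the relaxed problem equals $u^*$. In particular, by Lemma 2, $u^*$ is optimal.*

### 5.2 Proof of Optimality

*Proof of Theorem 2.* Let $u$ be a nested optimal solution. For a given $k$, write $x=(e,x')$, where $e$ consists of the first $k-1$ coordinates, and put $\sigma'=(\sigma_k,\dots,\sigma_d)$. On the slice with $e$ fixed, $\mu_L$ is a positive multiple of the measure at level $L-|e|$ in the coordinates $k,\dots,d$.

**Step 1: $u\ge u^*$.** Lemma 3(3) shows that $u$ lies above the top option. For the other options, fix $\varepsilon>0$ and put $\ell=y^t\cdot x-q_k(t)-\varepsilon$.

On each slice, $(\ell-u)^+$ is increasing in $x'$ and vanishes unless
$$\sigma'\cdot x'\ge q_k(t)+\varepsilon-t|e|.$$
If $|e|<L-d_k$, this threshold exceeds $B_k(L-|e|)$. By Lemma 3(2), each level set of positive probability then has positive mass. If $|e|>L-d_k$, the same holds by (2). Therefore the feasible function $\max\{u,\ell\}$ is strictly better than $u$ unless $\ell\le u$. Letting $\varepsilon\to0$ gives $u\ge u^*$.

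For the reverse inequality, by continuity it suffices to consider an interior point $\bar x$ at which $u$ is differentiable and positive. Let $y=\nabla u(\bar x)$.

Suppose that $y_j<\sigma_j$ for all $j$. The gradients of a convex function near a point of differentiability are close to the gradient there. So all constraints are slack near $\bar x$, and adding a small bump of the right sign improves $u$. This is impossible.

By nestedness, there is thus a $k$ such that $y_j=\sigma_j$ exactly for $j\ge k$. If $k=1$, the tangent plane at $\bar x$ has slope $\sigma$, and Lemma 3(3) identifies it as the top option. Assume from now on that $k\ge2$. Write $\bar x=(\bar e,\bar x')$ and define
$$\beta(e)=\sup_{x'}\big(\sigma'\cdot x'-u(e,x')\big).$$
By convexity, the supremum for $\bar e$ is attained at $\bar x'$. Since $u$ is Lipschitz, $\beta$ is finite and continuous.

**Step 2: the first $k-1$ constraints are slack on nearby slices.** We claim that there are a neighborhood $O$ of $\bar e$ and a $\kappa>0$ such that $\partial_iu\le\sigma_i-\kappa$ for all $i<k$, almost everywhere on $O\times\mathbb R_{\geq0}^{d_k}$.

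Otherwise there are points $(e^m,x'^m)$ with $e^m\to\bar e$ whose gradients $y^m$ converge to some $y^\infty$ with $y_i^\infty=\sigma_i$ for an $i<k$. Nestedness gives $y^\infty_j=\sigma_j$ for all $j\ge k-1$.

Use the tangent plane at $(e^m,x'^m)$, together with $u(e^m,x'^m)\ge\sigma'\cdot x'^m-\beta(e^m)$ and $y^m_{\ge k}\le\sigma'$. For every $e$, we get
$$u(e,\bar x')\ge-\beta(e^m)+y^m_{<k}\cdot(e-e^m)+y^m_{\ge k}\cdot\bar x'.$$
In the limit, $u(e,\bar x')\ge u(\bar x)+y^\infty_{<k}\cdot(e-\bar e)$. Differentiability at $\bar x$ forces $y^\infty_{<k}=y_{<k}$, which contradicts $y_{k-1}<\sigma_{k-1}$.

**Step 3: these slices are optimal on their own.** Let $w(x')$ be feasible for the coordinates $k,\dots,d$. Let $\chi$ truncate real numbers to $[-C,C]$, and let $\psi\ge0$ be smooth and compactly supported in $O$. Consider
$$\tilde u=u+\varepsilon\,\psi(e)\,\chi\big(w(x')-u(e,x')\big).$$
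For small $\varepsilon>0$, each slice of $\tilde u$ is a convex combination of $u$ and the median of $w$, $u-C$ and $u+C$. It is therefore nonnegative and satisfies the constraints in $x'$. The slopes in $e$ change by $O(\varepsilon)$, uniformly in $x'$, so Step 2 shows that $\tilde u$ is feasible.

Since $u$ is optimal and $\psi$ is arbitrary,
$$\int\chi\big(w-u(e,\cdot)\big)\,d\mu_{L-|e|}\le0.$$
This holds for every $e\in O$, because the integral is continuous in $e$. Letting $C\to\infty$ shows that $u(e,\cdot)$ is optimal at level $L-|e|$.

That level is at least $d_k$, since otherwise adding a constant would be an improvement. As $O$ is open, it exceeds $d_k$. Lemma 3(3) now gives $\beta(e)=B_k(L-|e|)$ on $O$.

**Step 4: identifying the option.** Let $v=|\bar e|$, and let $t$ be a supergradient of $B_k$ at $L-v$. By Lemma 3(1), $t\ge\sigma_k$. For $e\in O$,
$$u(e,\bar x')\ge\sigma'\cdot\bar x'-B_k(L-|e|)\ge u(\bar x)+t\,(|e|-v).$$
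Hence $y_1=\dots=y_{k-1}=t$, and in particular $t<\sigma_{k-1}$. By concavity of $B_k$, the supremum defining $q_k(t)$ is attained at $v$. Therefore $u(\bar x)=y^t\cdot\bar x-q_k(t)\le u^*(\bar x)$. ∎

*Proof of Theorem 1.* The function $j\mapsto\min\{jt,\rho(j)\}$ is concave and nondecreasing. So the probabilities in Definition 4 are nonnegative and nonincreasing, and they form an allocation in $Q$.

The buyer does best by submitting her true ranking. Summation by parts shows that the lottery is then worth
$$\sum_j a_jz_{(j)}=\sum_j\min\{jt,\rho(j)\}\,\frac{x_j}{j}=y^t\cdot x.$$
Her utility from the menu is thus $u^*(x)$. By (1), Theorem 2 and Lemma 1, the menu is optimal.

Now take any optimal unit-demand mechanism. Every $u_\pi$ in the proof of Lemma 1 must be optimal for the relaxed problem. It is convex and increasing. For each of its gradients, $jy_j$ is the probability of receiving one of the first $j$ items, so it is nondecreasing in $j$ and at most $1$. Hence $u_\pi$ is nested, and it equals $u^*$ by Theorem 2. ∎

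**Corollary 1.** *For unit demand and $n\ge2$, no deterministic mechanism is optimal.*

*Proof.* By uniqueness, such a mechanism would be symmetric and would post a common price $p$. Its utility would be at least $|z|/n-1$, by (6). Taking all values equal gives $p\le1$.

The density of $\max_i z_i$ at $p$ equals the probability that exactly one value exceeds $p$. This is less than $\Pr[\max_i z_i>p]$. So the revenue $p\Pr[\max_i z_i>p]$ has positive derivative on $[0,1]$, and $p$ is not optimal. ∎

### 5.3 Computing the Critical Prices

Definition 3 optimizes over all increasing sets. We now reduce it to locating the sign change of one integral. Let $c$ be the maximum in (5) with the top option omitted, and put
$$W_b=\{x:\sigma\cdot x-b\ge c(x)\}.$$

**Lemma 4.** *If $b<B(L)$, then $\mu_L(W_b)<0$. If $b>B(L)$ and $P(W_b)>0$, then $\mu_L(W_b)>0$.*

*Proof.* The set $W_b$ is increasing and lies in $H_b$, so the second statement is Lemma 3(2).

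Let $b<B(L)$. Then $W_b=\{\sigma\cdot x-u^*\ge b\}$. Let $u_0$ be the maximum in (5) with $0$ omitted. All its slopes are at least $\sigma_d$, so $\{u_0=0\}$ is a null set.

For bounded Lipschitz $\varphi$ and small $|\varepsilon|$, the function $\big(u_0+\varepsilon\varphi(\sigma\cdot x-u_0)\big)^+$ is feasible. Differentiating at $\varepsilon=0$ gives
$$\int_{\{u^*>0\}}\varphi(\sigma\cdot x-u^*)\,d\mu_L=0.$$
Approximating an indicator, we get $\mu_L(W_b\cap\{u^*>0\})=0$. On $Z=\{u^*=0\}$, (6) gives $|x|-L\le-1$. Hence $\mu_L(W_b)\le-P(W_b\cap Z)$.

Finally, choose an increasing $A\subseteq H_b$ with $\mu_L(A)<0$. The function $(u^*-\varepsilon\mathbf 1_A)^+$ is feasible, so $\mu_L(A\setminus Z)\ge0$. Therefore $P(A\cap Z)>0$. Since $A\cap Z\subseteq W_b$, the proof is complete. ∎

The function $c$ involves only $B_2,\dots,B_d$. Applied to the coordinates $k,\dots,d$, Lemma 4 thus determines $B_k$ from $B_{k+1},\dots,B_d$. The recursion starts from $B_d(L)=\sigma_d(L-1)$.

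## 6 Numerical Example: Opaque Products for Two and Three Items

In this section and the next, the buyer has unit demand, so $\sigma_j=1/j$. Put $\alpha_j=1/(j(j+1))$ for $j<n$, $\alpha_n=1/n$, and $g_j=x_1+\dots+x_j$. The opaque product on the buyer's $k$ best items is worth $\sum_{j\ge k}\alpha_jg_j$ to her.

Given thresholds $\theta_1,\dots,\theta_n$, define
$$p_k=\sum_{j\ge k}\alpha_j\theta_j,$$
$$C_k=\Big\{g_k\le\dots\le g_n:\ \sum_{j=k}^l\alpha_j(g_j-\theta_j)\ge0\text{ for }k\le l\le n\Big\}.$$

**Corollary 2.** *Suppose that $0<\theta_1\le\dots\le\theta_n$ and that, for every $k$,*
$$\int_{C_k}(g_n-n-1)\,e^{-g_n}\,dg_k\cdots dg_n=0.\tag{7}$$
*Then it is optimal to offer, for each $k$, a uniformly random item from any $k$ items of the buyer's choice, at price $p_k$.*

*Proof.* Equation (7) for $k=n$ gives $\theta_n=n$. In general, (2) and (7) give $\theta_k\le k$. We prove by downward induction on $k$ that
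$$B_k(n+1-v)=p_k-\sigma_kv\qquad(0\le v<\theta_k).\tag{8}$$
The case $k=n$ is immediate. For smaller $k$, consider the coordinates $k,\dots,n$ at level $n+1-v$. Write $g_j=v+x_k+\dots+x_j$ and $V_l=\sum_{j\ge l}\alpha_j(g_j-\theta_j)$.

Let $l>k$. By (8) and Lemma 3(1), $q_l(\sigma_l)=p_l-\sigma_lv$, so that option gives utility $V_l$. For $t\in[\sigma_l,\sigma_{l-1}]$, let the variable in the supremum defining $q_l(t)$ increase to $\theta_l-v$. This gives $q_l(t)\ge p_l-\sigma_l\theta_l+t(\theta_l-v)$. The option with cap $t$ therefore gives utility at most
$$V_l+(t-\sigma_l)(g_{l-1}-\theta_l)\le\max\{V_l,V_{l-1}\},\tag{9}$$
because $\theta_{l-1}\le\theta_l$.

For $b=p_k-\sigma_kv$, we have $\sigma'\cdot x'-b=V_k$. By (9),
$$W_b=\big\{V_k\ge\max\{0,V_{k+1},\dots,V_n\}\big\}=C_k.$$
On this set $g_k\ge\theta_k>v$, so its mass is $e^v$ times the integral in (7), which is zero. It has positive probability, so Lemma 4 gives (8).

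For $k=1$ and $v=0$, (8) and (9) show that $u^*=\max\{0,V_1,\dots,V_n\}$. ∎

The equations (7) are triangular, and the last one gives $p_n=1$. Integrating out $g_n$ from its lower endpoint $s$ gives $(s-n)e^{-s}$, and the remaining integrals are elementary.

**Example 1.** For $n=2$, equation (7) with $k=1$ is
$$2(p_1-1)e^{-p_1}=e^{-2}.$$
It has the solution $p_1\approx1.232$, for which $\theta\approx(0.464,\,2)$. The optimal menu offers either item at price $p_1$, or a fair coin toss between them at price $1$.

**Example 2.** For $n=3$, in the range of the solution below, the equations for $k=2$ and $k=1$ are
$$3(p_2-1)e^{-2p_2}=e^{-3},$$
$$3(p_1-1)e^{-p_1}-3(2p_2-1)e^{-2p_2}+(5+p_1-4p_2)e^{-3}=0.$$
They have the solution $p_2\approx1.173$ and $p_1\approx1.412$, for which $\theta\approx(0.476,\,1.041,\,3)$. The optimal menu offers a random item at price $1$, a random item from a chosen pair at price $p_2$, and a chosen item at price $p_1$.

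## 7 Many Items

Let $\mathrm{Rev}_n$ be the optimal unit-demand revenue. The expected maximum value is the harmonic number $h_n=\sum_{j\le n}1/j$, and no mechanism earns more. The next theorem is proved in Appendix B.

**Theorem 3.** *For a unit-demand buyer with $n$ i.i.d. exponential values of mean $1$:*

1. *$h_n-\mathrm{Rev}_n$ is nondecreasing in $n$ and has a finite limit.*
2. *The best deterministic mechanism earns $h_n-\ln\ln\ln n+O(1)$.*
3. *The number of different caps needed to implement the optimal mechanism tends to infinity with $n$.*

A posted price must be low enough to make a failed sale very unlikely. With opaque products, a buyer who declines one option usually takes a slightly cheaper one, and the seller's total loss stays bounded.

## A Convex and Nested Solutions: Proof of Lemma 2

We project $f(x,L)=K(|x|-L)$ onto the feasible functions, for $K\geq\sigma_1$, and then let $K\to\infty$.

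We work in the Hilbert space $L^2(P\otimes\mathrm{Leb}_I)$. Let $\mathcal C_0=\{u\ge0\}$. For $j\geq1$, let $\mathcal C_j$ consist of the functions for which $u-\sigma_jx_j$ is nonincreasing in $x_j$, up to null sets. These sets are closed and convex. Write $\Pi_j$ for the projection onto $\mathcal C_j$, and $u_K$ for the projection of $f$ onto $\mathcal C=\bigcap_j\mathcal C_j$.

Let $\mathcal K$ consist of the convex functions of $(x,L)$ with slopes in $[0,K]$ in each $x_j$ and in $[-K,K]$ in $L$. It is closed and convex, and it contains $f$.

**Claim 1.** *Each $\Pi_j$ maps $\mathcal K$ into $\mathcal K$.*

*Proof.* This is clear for $\Pi_0u=u^+$. For $j\ge1$, the projection acts separately on each line in direction $e_j$. On such a line, write $s=x_j$ and $g(s)=u-\sigma_js$. Put
$$G(s)=\int_0^\infty g(s+r)e^{-r}\,dr,\qquad m=\inf_{s\ge0}G(s),\qquad \hat g(s)=\max\Big\{\min_{0\le r\le s}g(r),\ m\Big\}.$$
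We show that $\hat g$ is the projection of $g$ onto the nonincreasing functions. Note that $G$ is convex and $G'=G-g$.

If the infimum is not attained, then $g$ is nonincreasing and $g\ge G>m$, so $\hat g=g$.

Otherwise let $s_0$ minimize $G$. If $s_0=0$, then $g(0)\le m$. If $s_0>0$, then $g(s_0)=m$ and $g\ge G\ge m$ on $[0,s_0]$, so $g$ is nonincreasing there. In both cases, $\hat g=g$ on $[0,s_0)$ and $\hat g=m$ afterwards. The tail integral $\int_s^\infty(g-\hat g)e^{-r}dr$ is zero for $s\le s_0$, and equals $e^{-s}(G(s)-m)\ge0$ for $s\ge s_0$. Thus $g-\hat g$ is orthogonal to $\hat g$ and has nonpositive inner product with every nonincreasing function. This characterizes the projection.

Both terms in the maximum defining $\hat g$ are partial minima of jointly convex functions over convex sets. Hence $\hat g$ is jointly convex in all variables. Its slope in $s$ lies in $[-\sigma_j,0]$. The map $g\mapsto\hat g$ preserves order and commutes with adding constants, so it preserves the slope bounds in the other variables. ∎

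**Claim 2.** *$u_K\in\mathcal K$.*

*Proof.* We use a form of Browder's approximation [3]. Let $u^\varepsilon$ minimize
$$\varepsilon\|u-f\|^2+\sum_{j=0}^d\operatorname{dist}(u,\mathcal C_j)^2.$$
Its first-order condition is
$$u^\varepsilon=\frac{\varepsilon f+\sum_j\Pi_ju^\varepsilon}{\varepsilon+d+1}.$$
The right side defines a contraction, which maps $\mathcal K$ into itself by Claim 1. So $u^\varepsilon\in\mathcal K$.

Comparison with $u_K$ gives $\|u^\varepsilon-f\|\le\|u_K-f\|$ and $\operatorname{dist}(u^\varepsilon,\mathcal C_j)\to0$ as $\varepsilon\to0$. Any weak cluster point therefore lies in $\mathcal C$ and is at least as close to $f$ as $u_K$ is. It must equal $u_K$. Since $\mathcal K$ is weakly closed, the claim follows. ∎

The constraints do not link different levels. So $u_K(\cdot,L)$ is the projection of $f(\cdot,L)$ for almost every $L$, and by continuity for every $L\in I$.

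**Claim 3.** *For each $L$ and $j<d$, the function $w=\sigma\cdot x-u_K(\cdot,L)$ is nondecreasing in direction $e_j-e_{j+1}$.*

*Proof.* The function $w$ is concave and continuous. It is the unique closest point to $F=\sigma\cdot x-f(\cdot,L)$ among increasing functions bounded above by $\sigma\cdot x$.

Fix all coordinates except $j$ and $j+1$. On each segment $T_r=\{x_j+x_{j+1}=r\}$, rearrange $w$ to be nonincreasing in $x_{j+1}$, and call the result $w^*$. Explicitly, if $\{w\ge s\}\cap T_r$ is a nonempty interval, of length $\ell(r)$ in the coordinate $x_{j+1}$, it is replaced by $\{x_{j+1}\le\ell(r)\}\cap T_r$. This is a continuous version of the compression used for monomial ideals. We check three properties.

- *$w^*$ is increasing.* Since $w$ is increasing, the intervals grow with the other coordinates. Also $\ell(r+\delta)\ge\ell(r)+\delta$, because $\delta$ can be split in any way between $x_j$ and $x_{j+1}$.
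- *$w^*\le\sigma\cdot x$.* The original interval contains a point with $x_{j+1}\ge\ell(r)$, where $\sigma\cdot x\ge s$. Moreover, $\sigma\cdot x$ is nonincreasing in $x_{j+1}$ along $T_r$.
- *$\|w^*-F\|\le\|w-F\|$.* On $T_r$, the density of $P$ is constant and $F$ is nonincreasing in $x_{j+1}$. Arranging $w$ in the same order as $F$ preserves its norm and cannot decrease their inner product.

By uniqueness, $w=w^*$ almost everywhere. The claim follows by continuity. ∎

We now pass to the limit. The function $u_K(\cdot,L)$ minimizes $\frac12\|u\|^2-K\int u\,d\mu_L$ over feasible $u$. It vanishes at the origin: otherwise subtracting $u_K(0,L)$ would lower this objective, since $\mu_L$ has total mass $d-L<0$. Hence $0\le u_K\le\sigma\cdot x$.

The functions $u_K$ are uniformly Lipschitz in $x$, and convex and bounded in $L$. A subsequence therefore converges locally uniformly on $\mathbb R^d_{\geq0}\times\operatorname{int}I$ to a convex function $u$. For every feasible $\tilde u$,
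$$\int u_K(\cdot,L)\,d\mu_L\ge\int\tilde u\,d\mu_L-\frac{\|\tilde u\|^2}{2K}.$$
By dominated convergence, $u(\cdot,L)$ is optimal. It is increasing, and by Claim 3 its gradients satisfy $\sigma_j-y_j\ge\sigma_{j+1}-y_{j+1}\ge0$. So it is nested. ∎

## B Many Items: Proof of Theorem 3

Write $M=\max_iz_i=\sum_jx_j/j$. The *loss* of a mechanism is $h_n$ minus its revenue, that is, $\mathbb E[M-\text{payment}]$. For every type, $M-\text{payment}\ge U\ge0$.

**Part 1.** By Theorem 1, $\mathrm{Rev}_n$ is the value of the relaxed problem with $\sigma_j=1/j$ and $L=n+1$. Let $u^*$ be the solution for $n+1$ items, and split
$$|x|-n-2=(x_1+\dots+x_n-n-1)+(x_{n+1}-1).$$
Every slice with $x_{n+1}$ fixed is feasible for $n$ items, so the first term contributes at most $\mathrm{Rev}_n$. Integrating by parts, the second contributes $\mathbb E[x_{n+1}\partial_{n+1}u^*]\le1/(n+1)$. Thus $h_n-\mathrm{Rev}_n$ is nondecreasing.

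To bound it, offer the opaque products at the prices $p_k$ of Section 6, with $\theta_j=j-j^{2/3}$. If $g_l>\theta_l$ for all $l\ge j$, the buyer takes a product of size at most $j$, so her payment includes the term $\alpha_j\theta_j$.

A sum of $l$ independent exponentials satisfies $\Pr[g_l\le l-s]\le e^{-s^2/(2l)}$. So this event fails with probability at most $\varepsilon_j=\sum_{l\ge j}e^{-l^{1/3}/2}$. Since $\sum_j\alpha_jj=h_n$ and $\alpha_jj\le1$, the loss is at most
$$\sum_{j\le n}\alpha_jj^{2/3}+\sum_{j\le n}\varepsilon_j,$$
which is bounded in $n$.

**Part 2.** The common price $\ln n-\ln\ln\ln n$ fails to sell with probability at most $1/\ln n$. Its loss is at most $\ln\ln\ln n+O(1)$.

Conversely, a deterministic mechanism may be taken to post prices $p_i\in[0,\infty]$. Call item $i$ *expensive* if $p_i\ge\frac12\ln n$, and let $\Lambda$ be the sum of $e^{-p_i}$ over expensive items. Take $n$ large.

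If $\Lambda\ge\frac12\ln\ln n$, the loss is at least
$$\mathbb E\,U\ge\int_0^\infty\big(1-e^{-\Lambda e^{-s}}\big)\,ds\ge\ln\Lambda-1\ge\ln\ln\ln n-2.$$

Otherwise, with probability at least $e^{-3\Lambda/2}\ge(\ln n)^{-3/4}$, no expensive item is worth its price, and the payment is below $\frac12\ln n$. Also $\Pr[M<\frac34\ln n]\le e^{-n^{1/4}}$. The loss is then at least
$$\tfrac14\ln n\,\big((\ln n)^{-3/4}-e^{-n^{1/4}}\big),$$
which exceeds $\ln\ln\ln n$ for large $n$.

**Part 3.** Suppose that a bounded number of caps suffices along a subsequence of $n$. Passing to a further subsequence, assume that their number is fixed and each of them converges. The lottery with cap $t$ is worth $M-D_t$, where
$$D_t=\sum_{j\le n}(1/j-t)^+x_j.$$
We regard buying nothing as $t=0$.

If a cap has a positive limit, then $D_t$ is bounded in probability, as is $M-\ln n$. By part 1, $\mathbb E\,U$ is bounded. So there is a constant $C$ such that every such cap costs at least $\ln n-C$.

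The event $M<\ln n-C$ has probability bounded away from zero. On it, the buyer chooses one of the finitely many caps tending to $0$, and pays at most $M-D_t$. For these caps, $D_t\to\infty$ in probability. The loss therefore tends to infinity, contradicting part 1. ∎
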